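# Random Coordinate Descent with Totally Unimodular Constraints: Optimal Work in Closed and Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random coordinate descent for $n$ agents with smooth, strongly convex costs, coupled by totally unimodular equality constraints such as flow conservation in a network. An update involves one circuit of the constraint matrix and costs one unit of work per participating agent. We prove that every such matrix has a list of circuits of total size $O(n\log n)$ whose rank-one projections sum to a matrix between $\Pi$ and $O(\log n)\Pi$, where $\Pi$ projects onto the feasible directions. Uniform sampling from this list reaches relative accuracy $\varepsilon$ with expected work $O(\kappa n\log n\log(1/\varepsilon))$, where $\kappa$ is the condition number of the costs. No spectral gap enters the bound. We then consider open systems of fixed size, in which local minimizers lie in a given ball and uniformly chosen agents are replaced $\rho$ times per unit of work. For fixed $\kappa$ and small enough $\rho\log n$, the steady-state squared error per agent is $O(\rho\log n)$, and a smaller step-size gives stability for every $\rho$. Both orders are optimal in the worst case among methods that take gradient steps along i.i.d. feasible directions, with step-size at most twice the inverse smoothness constant. Without total unimodularity, such methods can require quadratic work. The list depends only on the constraints. We prove its existence, without giving a general efficient construction.

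**Index Terms.** Open multi-agent systems, distributed optimization, coordinate descent, network flows, total unimodularity.

## I. Introduction

Resources are often allocated under many conservation laws at once. In a power, water or transportation network, each link chooses a flow and each node imposes a balance equation. With one agent per link, the problem reads

$$\min_{x\in\mathbb R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad (A\otimes I_d)x=b, \tag{1}$$

where $A$ is the incidence matrix of the network. Transportation constraints, nested budgets and constraints on potential differences have the same form. In all these cases $A$ is *totally unimodular*: each of its square submatrices has determinant $0$ or $\pm1$.

Random Coordinate Descent (RCD) repeatedly selects a group of agents and lets it take a gradient step that preserves the constraints. The allocation is always feasible and is the only variable that evolves. This suits *open* systems, because a new agent has no auxiliary variable to recover from its predecessor.

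Monnoyer de Galland, Vizuete, Hendrickx, Panteley and Frasca [1] analyzed pairwise RCD with replacements for a single budget constraint. Their convergence rate and steady-state error depend polynomially on the spectral gap of the expected update. They proposed general equality constraints and updates by larger groups as directions for further work.

With many constraints, the choice of groups becomes the main difficulty. Small groups are cheap but can be slow: on a square grid with $n$ links, updating the faces takes work of order $n^2$ to halve the error. Large groups correct long-range errors, but all their members have to participate. We ask how little work suffices when the groups are chosen well, and how fast the agents can then be replaced.

### A. Coordinate descent with coupling constraints

RCD for one constraint was studied in [2], [3], and extended to several constraints in [4]–[6]. The general linear rate of [6] is expressed through the smallest positive eigenvalue of an expected projection. This leaves the question of how large that eigenvalue can be for a given amount of work. Allocation in open systems is also studied in [7], [8], and limitations for open consensus in [9].

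For networks, updates along cycles go back to Cross [10]. For quadratic costs, Kelner, Orecchia, Sidford and Zhu [11] showed that a nearly linear *number* of cycle updates suffices. Their cycles can be long, and their running time relies on a data structure that avoids visiting the links of a cycle. Boman, Deweese and Gilbert [12] examined experimentally how additional cycles reduce the cost of explicit updates.

Our analysis is related to the localization of electrical flows. Schild, Rao and Srivastava [13] proved that the entrywise absolute value of the transfer current matrix has norm $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [14] obtained the sharp order $\log n$. Inserting that estimate into our argument would give work $O(n\log^2 n)$ for networks. The optimal order requires a different decomposition of the cycle space.

### B. Contribution

Theorem 1 shows that every totally unimodular matrix has a well-conditioned list of circuits of total size $O(n\log n)$. In a network, the average link thus belongs to $O(\log n)$ listed cycles, and $O(\kappa)$ sweeps of random updates halve the expected suboptimality, whatever the topology. Theorem 2 bounds the error of the resulting algorithm under replacements. Theorem 3 shows that, for methods using i.i.d. directions and bounded steps, the factor $\log n$ cannot be removed from the work or from the error.

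The main new step is a martingale decomposition of the cycle space by random-walk bridges. The squared $\ell_1$ norms of its terms, summed over all time scales, are controlled by a single entropy. The entropy estimates draw on ideas of [14], [15]. We pass from graphs to totally unimodular matrices through Seymour's theorem [16]–[18], using a balanced decomposition as in [19].

We assume throughout that the agents of a circuit can communicate. For flows, this only requires communication between adjacent links. For a single budget, it means that all pairs can interact, so we do not improve on [1] for restricted communication graphs.

Section II states the problem and Section III estimates the effect of a replacement. Sections IV and V treat closed and open systems, respectively. Section VI concludes, and the Appendix proves the decomposition.

## II. Problem statement

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $|v|$ for the entrywise absolute value, and $\preceq$ for the semidefinite order. The vector $\mathbf 1$ has all entries equal to one, and $\delta_i$ is the $i$-th coordinate vector. An $n\times n$ matrix acts on $\mathbb R^{nd}$ through its Kronecker product with $I_d$. The letter $K$ denotes absolute constants that may change between occurrences. Logarithms are natural unless a base is shown, and $n\ge2$.

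### B. Resource allocation problem

**Assumption 1.** The matrix $A$ is totally unimodular, problem (1) is feasible, and $W:=\ker A\ne\{0\}$.

**Assumption 2.** Each local cost is $\alpha$-strongly convex and $\beta$-smooth. Its minimum value is zero, and its minimizer $\bar x_i$ satisfies $\|\bar x_i\|\le c$.

Let $\kappa=\beta/\alpha$, and let $\Pi$ be the orthogonal projection onto $W$. Denote by $x^*$ the solution of (1) and by $x^\circ$ the feasible point of least norm. Set

$$V(x)=f(x)-f(x^*),\qquad R=c+\|x^\circ\|/\sqrt n .$$

Strong convexity and smoothness on the feasible set give, for every feasible $x$,

$$\tfrac\alpha2\|x-x^*\|^2\le V(x),\qquad 2\alpha V(x)\le\|\Pi\nabla f(x)\|^2\le2\beta V(x). \tag{2}$$

Assumption 2 also gives

$$0\le f(x^*)\le f(x^\circ)\le\beta nR^2/2. \tag{3}$$

A *circuit* of a subspace is a minimal support of a nonzero vector in it. The kernels of totally unimodular matrices are called *regular spaces*. They are exactly the subspaces in which every circuit $C$ is the support of a vector $\chi_C$ with entries in $\{0,\pm1\}$ [22]. With suitable signs for the $\chi_C$, every $v\in W$ has a *conformal decomposition* [23]:

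$$v=\sum_C\mu_C\chi_C,\qquad |v|=\sum_C\mu_C|\chi_C|,\qquad \mu_C\ge0. \tag{4}$$

### C. Random Coordinate Descent algorithm

Fix a list of circuits $C_1,\dots,C_N$, with repetitions allowed. Starting from a feasible point, an update draws $C$ uniformly from the list and performs

$$x^+=x-hQ_C\nabla f(x),\qquad Q_C=\chi_C\chi_C^\top/|C|. \tag{5}$$

The *work* of this update is $|C|$. In a network, the circuits are the cycles. A token implements (5) by going around the cycle twice, first to add the signed gradients and then to distribute the correction. For $A=\mathbf 1^\top$, we recover the pairwise update of [1], [2].

We write

$$L=\sum_{j=1}^NQ_{C_j},\qquad S=\sum_{j=1}^N|C_j|.$$

The mean work of an update is $S/N$.

### D. Open system

We use the discrete-event model of [1]. Independently of the past, each event is an update with probability $p_U>0$ and a replacement with probability $p_R=1-p_U$.

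A replacement affects a uniformly chosen agent. The newcomer inherits its allocation and brings any cost satisfying Assumption 2. This cost may be chosen adversarially, using the entire past. We denote by $x^k$ and $x^{*,k}$ the allocation and the minimizer after $k$ events.

To compare methods with different group sizes, we use the number of replacements per unit of work,

$$\rho=\frac{p_R}{p_U\cdot(\text{mean work of an update})}.$$

## III. Effect of replacements

A replacement can move the minimizer a long way. Its average effect on the suboptimality, however, has a bound that does not involve the structure of $A$.

**Proposition 1.** Under Assumption 2, let $x$ be feasible and let $V'$ be the suboptimality after the replacement of a uniformly chosen agent. Then

$$\mathbb E[V'(x)]\le\Big(1+\frac{2\kappa}{n}\Big)V(x)+8\kappa\beta R^2. \tag{6}$$

*Proof.* Suppose that $f_i$ is replaced by $f_i'$, and let $f'$ be the new total cost. The two local minimizers are at distance at most $2c$, so

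$$f'(x)-f(x)\le f_i'(x_i)\le\beta\|x_i-\bar x_i\|^2+4\beta c^2\le2\kappa f_i(x_i)+4\beta c^2.$$

The vector $g=\nabla f(x^*)$ is orthogonal to the feasible directions. For any feasible $z$, convexity of the unchanged costs therefore gives

$$f(x^*)-f'(z)\le\big[f_i(x_i^*)-\langle g_i,x_i^*\rangle\big]+\big[\langle g_i,z_i\rangle-f_i'(z_i)\big].$$

The first bracket is at most $c\|g_i\|$, by convexity. The second is at most $c\|g_i\|+\|g_i\|^2/(2\alpha)$, by strong convexity. Since $2c\|g_i\|\le2\beta c^2+\|g_i\|^2/(2\beta)$ and $\|g_i\|^2\le2\beta f_i(x_i^*)$, their sum is at most $2\kappa f_i(x_i^*)+2\beta c^2$. Thus

$$V'(x)-V(x)\le2\kappa\big(f_i(x_i)+f_i(x_i^*)\big)+6\beta c^2.$$

Averaging over $i$ and using (3) proves (6). ∎

## IV. Linear convergence of RCD in a closed system

### A. Choice of the circuits

A *frame* of $W$ is a finite family of vectors $v_k\in W$ with $\sum_kv_kv_k^\top=\Pi$. The key fact is that regular spaces have frames with small weighted $\ell_1$ norms.

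**Proposition 2.** There is an absolute constant $K$ such that, for every regular space $W\subset\mathbb R^n$ and every positive vector $m$, some frame of $W$ satisfies

$$\sum_k\Big(\sum_i\sqrt{m_i}\,|v_{k,i}|\Big)^2\le\Lambda_0\sum_im_i,\qquad\Lambda_0=K\log n. \tag{7}$$

*Proof.* See Appendices A and B. ∎

To obtain an unweighted list, we use the following case of the theorem of Marcus, Spielman and Srivastava [20, Cor. 1.5]. If $\sum_ju_ju_j^\top=I$ and $\|u_j\|^2\le\delta$, the indices can be split into two sets such that each partial sum has norm at most $(2^{-1/2}+\delta^{1/2})^2$. For $\delta\le1$, twice either partial sum then lies between $(1-5\sqrt\delta)I$ and $(1+5\sqrt\delta)I$.

**Theorem 1.** There is an absolute constant $K$ such that every totally unimodular matrix with $n\ge2$ columns and nonzero kernel has a list of circuits satisfying

$$S\le\Lambda n,\qquad\Pi\preceq L\preceq\Lambda\Pi,\qquad\Lambda=K\log n. \tag{8}$$

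*Proof.* *Step 1: one frame for all weights.* Consider the matrices $B=\sum_k|v_k||v_k|^\top$ associated with the frames of $W$. They form a convex set. It is compact by Carathéodory's theorem, since every frame has $\sum_k\|v_k\|^2=\dim W$.

The left side of (7) equals $\sum_{i,j}B_{ij}\sqrt{m_im_j}$. It is linear in $B$, and it is concave and continuous in $m\ge0$. By the minimax theorem, one frame satisfies (7) for all $m$. Its matrix $B$ is symmetric and entrywise nonnegative, so $\|B\|\le\Lambda_0$.

Define $s=\sum_{j\ge0}(B/2\Lambda_0)^j\mathbf 1$. Then, with vector inequalities understood entrywise,

$$s\ge\mathbf 1,\qquad\|s\|\le2\sqrt n,\qquad Bs\le2\Lambda_0s.$$

*Step 2: from vectors to circuits.* Write $\|v\|_s=s^\top|v|$ and $s(C)=\sum_{i\in C}s_i$. Decompose each $v_k$ as in (4), with coefficients $\mu_{k,C}$, and put

$$w_C=\sum_k\|v_k\|_s\,\mu_{k,C}\frac{|C|}{s(C)},\qquad G=\sum_Cw_CQ_C.$$

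Since $\sum_C\mu_{k,C}s(C)=\|v_k\|_s$, the Cauchy–Schwarz inequality gives, for every $z$,

$$z^\top Gz=\sum_k\|v_k\|_s\sum_C\mu_{k,C}\frac{(\chi_C^\top z)^2}{s(C)}\ge\sum_k(v_k^\top z)^2=z^\top\Pi z.$$

We also have $(\chi_C^\top z)^2\le s(C)\sum_{i\in C}z_i^2/s_i$, and hence

$$z^\top Gz\le\sum_i\frac{(Bs)_i}{s_i}z_i^2\le2\Lambda_0\|z\|^2.$$

The range of $G$ lies in $W$, so $\Pi\preceq G\preceq2\Lambda_0\Pi$. Finally, $s(C)\ge|C|$ gives

$$\sum_Cw_C|C|\le\sum_k\|v_k\|_s\|v_k\|_1=s^\top B\mathbf 1\le2\Lambda_0n.$$

*Step 3: removing the weights.* We use repeated halving, as in [21]. Take $J>11$ with $2^Jw_C\ge1$ whenever $w_C>0$, and list each circuit $\lceil2^Jw_C\rceil$ times. We construct lists of levels $j=J,J-1,\dots,11$. Let $G_j$ and $S_j$ be $2^{-j}$ times the sum of the projections and the total size of the list of level $j$. Initially,

$$\Pi\preceq G_J\preceq4\Lambda_0\Pi,\qquad S_J\le4\Lambda_0n.$$

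Suppose that $G_j\succeq\Pi/2$. The vectors $(2^j|C|)^{-1/2}G_j^{-1/2}\chi_C$, with the inverse taken on $W$, form a frame and have squared norms at most $2^{1-j}$. Split them as above and keep the part of smaller total size. Then $S_{j-1}\le S_j$ and

$$(1-\epsilon_j)G_j\preceq G_{j-1}\preceq(1+\epsilon_j)G_j,\qquad\epsilon_j=5\cdot2^{(1-j)/2}.$$

As $\sum_{j>11}\epsilon_j<1/2$, the bounds $\Pi/2\preceq G_j\preceq8\Lambda_0\Pi$ hold at every level. The list of level $11$ satisfies (8) with $\Lambda=2^{14}\Lambda_0$. ∎

### B. Contraction of an iteration

From now on, RCD uses the list of Theorem 1. Besides $V$, we follow the quantity

$$D(x)=(x-x^\circ)^\top L^\dagger(x-x^\circ),$$

where $L^\dagger$ is the Moore–Penrose inverse. The use of this norm comes from [1]. Centering it at $x^\circ$ makes $D$ invariant under replacements.

**Proposition 3.** Under Assumptions 1 and 2, let $x$ be feasible. If $0<h\le1/\beta$, then

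$$\mathbb E[V(x^+)]\le\Big(1-\frac{\alpha h}{N}\Big)V(x). \tag{9}$$

If $0<h\le1/(2\beta\Lambda)$, then also

$$\mathbb E[D(x^+)]\le D(x)-\frac hN\big(V(x)+\alpha D(x)-\beta nR^2\big). \tag{10}$$

*Proof.* Smoothness gives $f(x^+)\le f(x)-\frac h2\|Q_C\nabla f(x)\|^2$. Averaging over the list and using $L\succeq\Pi$ and (2) proves (9).

For (10), note that $L^\dagger\preceq\Pi$ and $LL^\dagger=\Pi$. Expanding the square gives

$$\mathbb E[D(x^+)]\le D(x)-\frac{2h}{N}\langle\nabla f(x),x-x^\circ\rangle+\frac{h^2}{N}\nabla f(x)^\top L\nabla f(x).$$

By (8) and (2), the last term is at most $2\beta\Lambda h^2V(x)/N\le hV(x)/N$. By strong convexity and (3),

$$2\langle\nabla f(x),x-x^\circ\rangle\ge2f(x)-2f(x^\circ)+\alpha\|x-x^\circ\|^2\ge2V(x)-\beta nR^2+\alpha D(x).$$

Combining these estimates proves (10). ∎

**Corollary 1.** In a closed system satisfying Assumptions 1 and 2, let $h=1/\beta$ and $0<\varepsilon\le1/2$. Then RCD achieves $\mathbb E[V(x^k)]\le\varepsilon V(x^0)$ with expected work $O(\kappa n\log n\log(1/\varepsilon))$.

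*Proof.* By (9), $\lceil\kappa N\log(1/\varepsilon)\rceil$ updates suffice. Their mean work is $S/N$ each. ∎

## V. Convergence of RCD in an open system

### A. Steady-state error

**Theorem 2.** Consider the open system of Section II under Assumptions 1 and 2, with the list of Theorem 1. Let

$$\mathcal E=\limsup_{k\to\infty}\frac1n\,\mathbb E\|x^k-x^{*,k}\|^2.$$

1. If $h=1/\beta$ and $4\kappa^2\Lambda\rho\le1$, then
$$\mathcal E\le32\kappa^3\Lambda\rho R^2.$$
2. If $h=1/(2\beta\Lambda)$, then for every $\rho$,
$$\mathcal E\le\min\{40\kappa^3\Lambda^2\rho,\ 4\kappa\Lambda\}\,R^2.$$

*Proof.* Put $\gamma=p_RN/(p_Un)=\rho S/n\le\Lambda\rho$. Let $V_k$ and $D_k$ be the expectations of $V$ and $D$ after $k$ events. By (6) and (9),

$$V_{k+1}\le V_k-\frac{p_U}{N}\Big[(\alpha h-2\kappa\gamma)V_k-8\kappa\gamma\beta nR^2\Big]. \tag{11}$$

In the first case, $\alpha h-2\kappa\gamma\ge1/(2\kappa)$. Thus $\limsup V_k\le16\kappa^2\gamma\beta nR^2$, and (2) gives the result.

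In the second case, replacements leave $D$ unchanged, so (10) yields

$$D_{k+1}\le D_k-\frac{p_Uh}{N}\big(V_k+\alpha D_k-\beta nR^2\big). \tag{12}$$

For $\Psi_k=V_k+(2\kappa\gamma/h)D_k$, inequalities (11) and (12) combine into

$$\Psi_{k+1}\le\Big(1-\frac{p_U\alpha h}{N}\Big)\Psi_k+\frac{p_U}{N}\,10\kappa\gamma\beta nR^2.$$

Hence $\limsup V_k\le20\kappa^2\Lambda\gamma\beta nR^2$, which gives the first term of the minimum.

Inequality (12) alone gives $\limsup D_k\le\kappa nR^2$. We have $\|x-x^\circ\|^2\le\Lambda D(x)$ by (8), and $\|x^{*,k}-x^\circ\|^2\le\kappa nR^2$ by (2) and (3). Since $\Lambda\ge1$, the second term follows. ∎

For fixed $\kappa$, $R$ and target accuracy, a work of $O(\log n)$ per replacement therefore suffices under any totally unimodular constraints.

### B. Lower bounds

We now allow all feasible directions. A *sampled-direction method* performs

$$x^+=x-h\,qq^\top\nabla f(x),$$

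where the pairs $(q,h)$ are i.i.d. and independent of the costs and replacements, $q\in\ker A$ is a unit vector, and $0\le h\le2/\beta$. The work of an update is the size of the support of $q$.

**Theorem 3.** Let $A$ be any real matrix with $\nu=\dim\ker A\ge3$, and let $g$ be the size of its smallest circuit. Take $d=1$ and $b=0$. Every sampled-direction method has the following properties.

1. In the closed system with $f(x)=\frac\alpha2\|x\|^2$, some feasible $x^0\ne0$ satisfies
$$\mathbb E\|x^k\|^2\ge\Big(1-\frac2{\kappa\nu}\Big)^{2k}\|x^0\|^2\quad\text{for all }k.$$
2. Suppose that $p_R>0$ and that the costs are $\frac\alpha2(x_i-\xi_i)^2$, where each agent independently draws $\xi_i$ uniformly from $\{-c,c\}$. Then
$$\liminf_{k\to\infty}\frac1n\,\mathbb E\|x^k-x^{*,k}\|^2\ge c^2\,\frac\nu n\,\frac{\theta}{\theta+4},\qquad\theta=\frac{\kappa\rho g\nu}{n}.$$

*Proof.* Let $H=\alpha\,\mathbb E[hqq^\top]$. Its eigenvalues $a_1,\dots,a_\nu$ on $\ker A$ are nonnegative and sum to at most $2/\kappa$. In the first case, $\mathbb Ex^k=(I-H)^kx^0$. Take $x^0$ to be an eigenvector for the smallest of these eigenvalues and apply Jensen's inequality.

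In the second case, the error is $e=x-\Pi\xi$. An update multiplies it by $I-\alpha hqq^\top$. A replacement of agent $i$ adds $(\xi_i^{\rm old}-\xi_i^{\rm new})\Pi\delta_i$.

Condition on the event sequence and on the pairs $(q,h)$. The error is then an affine function of independent centered draws. Keep only the variance due to the latest replacement of each agent, and apply Jensen's inequality to the pairs $(q,h)$. If $j_i$ updates have occurred since that replacement, agent $i$ contributes at least $c^2\|(I-H)^{j_i}\Pi\delta_i\|^2$.

Put $\eta=p_R/(p_Un)$. As $k\to\infty$, the law of each $j_i$ tends to $\mathbb P(j)=\eta(1+\eta)^{-j-1}$, $j\ge0$. Therefore

$$\liminf_k\mathbb E\|e^k\|^2\ge c^2\sum_{l=1}^\nu\frac{\eta}{1+\eta-(1-a_l)^2}\ge c^2\sum_{l=1}^\nu\frac\eta{\eta+2a_l}\ge\frac{c^2\nu\,\eta}{\eta+4/(\kappa\nu)},$$

where the last step uses convexity. Every update has work at least $g$, so $\eta\ge\rho g/n$. ∎

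There are arbitrarily large connected cubic graphs with $n$ edges and girth $\Omega(\log n)$ [24]. Their incidence matrices have $\nu>n/3$. On these networks, every sampled-direction method needs work $\Omega(\kappa n\log n\log(1/\varepsilon))$ and has steady-state error $\Omega(c^2\min\{1,\kappa\rho\log n\})$. Thus Corollary 1 is optimal in this class up to an absolute constant. For fixed $\kappa$, the first bound of Theorem 2 is optimal in both $n$ and $\rho$.

**Remark 1.** Some hypothesis on $A$ is necessary. If $A$ has $n/2$ rows and all its maximal minors are nonzero, then $\nu=n/2$ and $g=n/2+1$. Theorem 3 then gives work $\Omega(\kappa n^2\log(1/\varepsilon))$ and error $\Omega(c^2\min\{1,\kappa\rho n\})$.

## VI. Conclusion

Under totally unimodular constraints, a suitable choice of circuits removes the spectral gap from the guarantees of RCD. What remains is a factor $\log n$ in the work and, at low replacement rates, in the steady-state error. On networks of large girth, no sampled-direction method avoids this factor.

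Several questions remain. We have not given a fast or distributed construction of the list, or a way to maintain it when $A$ changes. We have also not optimized the dependence on $\kappa$ in Theorem 2. Finally, replacing the upper spectral bound in (8) by a constant would give the optimal error and stability at every replacement rate with the same step-size.

## References

[1] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, E. Panteley, and P. Frasca, "Random coordinate descent for resource allocation in open multi-agent systems," arXiv:2205.10259.

[2] I. Necoara, "Random coordinate descent algorithms for multi-agent convex optimization over networks," *IEEE Trans. Autom. Control*, 2013.

[3] I. Necoara, Yu. Nesterov, and F. Glineur, "Random block coordinate descent methods for linearly constrained optimization over networks," arXiv:1504.06340.

[4] I. Necoara and A. Patrascu, "A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints," arXiv:1302.3074.

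[5] S. Reddi, A. Hefny, C. Downey, A. Dubey, and S. Sra, "Large-scale randomized-coordinate descent methods with non-separable linear constraints," arXiv:1409.2617.

[6] I. Necoara and M. Takáč, "Randomized sketch descent methods for non-separable linearly constrained optimization," arXiv:1808.02530.

[7] R. Vizuete, C. Monnoyer de Galland, J. M. Hendrickx, P. Frasca, and E. Panteley, "Resource allocation in open multi-agent systems: an online optimization analysis," arXiv:2207.09316.

[8] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560.

[9] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533.

[10] H. Cross, *Analysis of Flow in Networks of Conduits or Conductors*, Univ. of Illinois, 1936.

[11] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu, "A simple, combinatorial algorithm for solving SDD systems in nearly-linear time," *STOC*, 2013.

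[12] E. G. Boman, K. Deweese, and J. R. Gilbert, "Evaluating the potential of a dual randomized Kaczmarz solver for Laplacian linear systems," arXiv:1505.00875.

[13] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows," *SODA*, 2018.

[14] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows," preprint, 2026.

[15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

[16] P. D. Seymour, "Decomposition of regular matroids," *J. Combin. Theory Ser. B*, 1980.

[17] M. Dinitz and G. Kortsarz, "Matroid secretary for regular and decomposable matroids," arXiv:1207.5146.

[18] F. V. Fomin, P. A. Golovach, D. Lokshtanov, and S. Saurabh, "Spanning circuits in regular matroids," arXiv:1607.05516.

[19] M. Aprile and S. Fiorini, "Regular matroids have polynomial extension complexity," *Math. Oper. Res.*, 2022.

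[20] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, 2015.

[21] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," *Proc. Amer. Math. Soc.*, 2016.

[22] J. Oxley, *Matroid Theory*, 2nd ed., Oxford Univ. Press, 2011.

[23] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, 1969.

[24] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.

[25] R. van der Hofstad and M. Keane, "An elementary proof of the hitting time theorem," *Amer. Math. Monthly*, 2008.

## Appendix

Notation introduced here is local to the Appendix. Let $W\subset\mathbb R^E$ be a subspace, with positive *resistances* $r_e$ and *masses* $m_e$. Put $\langle v,\zeta\rangle_r=\sum_er_ev_e\zeta_e$. An *$r$-frame* is a finite family in $W$ such that

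$$\sum_k\langle v_k,\zeta\rangle_r^2=\|\zeta\|_r^2\qquad\text{for all }\zeta\in W.$$

Its *cost* is $\sum_k\big(\sum_e\sqrt{m_er_e}\,|v_{k,e}|\big)^2$, and $\Gamma(W,r,m)$ denotes the least cost. Series and integrals may replace finite sums: after normalizing the vectors, Carathéodory's theorem gives a finite $r$-frame of the same cost.

Define

$$M=\sum_em_e,\qquad\mathcal H(m)=\sum_em_e\Big(1+\log\frac M{m_e}\Big).$$

The function $\mathcal H$ is homogeneous of degree one and nondecreasing in each mass, with zero masses contributing zero.

### A. Frames of the basic spaces

Call a space *basic* if it is the space of circulations of an oriented multigraph, is the space of potential differences of such a graph, or has codimension at most $5$.

**Lemma 1.** Every basic space satisfies $\Gamma(W,r,m)\le K_1\mathcal H(m)$, for an absolute constant $K_1\ge1$.

*Proof.* In the two graph cases, we may assume that the graph is connected, by identifying one vertex from each component.

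**a) Small codimension.** Rescale the coordinates so that $r=\mathbf 1$. The columns of the orthogonal projection $\Pi$ onto $W$ form a frame of cost $\big\||\Pi|\sqrt m\big\|^2$. Entrywise, $|\Pi|\le I+|I-\Pi|$, and $I-\Pi$ has Frobenius norm at most $\sqrt5$. The cost is thus at most $(1+\sqrt5)^2M$.

**b) Potential differences.** This case follows the heat-kernel and entropy method of [14]. Write $d\varphi$ for the vector of differences of a potential $\varphi$. Let $\pi_u=\sum_{e\ni u}m_e/(2M)$, counting loops twice. Consider the continuous-time walk that crosses $e$ from $u$ at rate $r_e/\pi_u$. Let $\mathcal L$ be its generator and $p_t(x,u)$ its transition density relative to $\pi$.

We have $\langle dp_t(x,\cdot),d\varphi\rangle_r=-(e^{t\mathcal L}\mathcal L\varphi)(x)$. The spectral theorem gives

$$2\int_0^\infty\sum_x\pi_x\langle dp_t(x,\cdot),d\varphi\rangle_r^2\,dt=\|d\varphi\|_r^2,$$

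so these vectors define an $r$-frame.

For $F=p_t(x,\cdot)$, we have $\sum_{e=uw}m_e(F_u+F_w)/2=M$. Cauchy–Schwarz and the inequality between the logarithmic and arithmetic means yield

$$\Big(\sum_e\sqrt{m_er_e}\,|(dF)_e|\Big)^2\le M\langle dF,d\log F\rangle_r=-M\frac d{dt}\sum_u\pi_uF_u\log F_u.$$

The cost is therefore at most $2M\sum_x\pi_x\log(1/\pi_x)\le2\mathcal H(m)$.

**c) Circulations.** The proof has five steps.

*Step 1: subdivision.* By homogeneity in $m$, assume that all $s_e:=\sqrt{m_er_e}$ are at least $3$. Increase each mass by a factor at most $2$ so that each $s_e$ is an integer. This at most doubles $\mathcal H$.

Replace each edge $e$ by a path, called a *cable*, of $s_e$ *segments*. Each segment has conductance $s_e/r_e=m_e/s_e$. The resulting graph is simple and has total conductance $M$. Circulations correspond isometrically, and $\sum_es_e|v_e|$ becomes the ordinary norm $\|v\|_1$.

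Let $(X_t)$ be the stationary lazy walk on this graph. It stays in place with probability $1/2$, and otherwise crosses an incident segment with probability proportional to its conductance. Denote its kernel by $P$ and its stationary law by $\pi$, and set

$$p_t(x,u)=P^t(x,u)/\pi_u,\qquad q_{uw}=\pi_uP(u,w).$$

Both quantities are symmetric. For a segment $uw$, the value $q_{uw}$ is its conductance divided by $4M$. An interior vertex of cable $e$ has $\pi_x=m_e/(s_eM)$.

*Step 2: a frame from bridges.* Let $N_t$ be the vector of net crossings up to time $t$. For $p_t(x,z)>0$, define

$$J_t(x,z)=\mathbb E[N_t\mid X_0=x,X_t=z].$$

This is a unit flow from $x$ to $z$, or a circulation if $x=z$. Its value on the segment oriented from $u$ to $w$ is

$$\sum_{\tau=0}^{t-1}\frac{q_{uw}(F_uG_w-F_wG_u)}{p_t(x,z)},\qquad F=p_\tau(x,\cdot),\quad G=p_{t-1-\tau}(\cdot,z). \tag{13}$$

Since $p_t\to1$ geometrically, (13) shows that $J_t$ stays bounded as $t\to\infty$.

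Consider the random circulations

$$v_t=J_t(X_0,X_t)+J_t(X_t,X_{2t})-J_{2t}(X_0,X_{2t}).$$

By the Markov property,

$$v_t=\mathbb E[N_{2t}\mid X_0,X_t,X_{2t}]-\mathbb E[N_{2t}\mid X_0,X_{2t}].$$

Fix a circulation $\zeta$, and let $y$ be $\zeta$ multiplied on each segment by its resistance. Conservation of $\zeta$ at each vertex makes $y^\top N_t$ a martingale. Hence $y^\top J_t(X_0,X_t)$ and $y^\top J_t(X_t,X_{2t})$ are orthogonal in $L^2$. With $a(t)=\mathbb E\big(y^\top J_t(X_0,X_t)\big)^2$, we obtain

$$\mathbb E(y^\top v_t)^2=2a(t)-a(2t).$$

The graph is simple, so $J_1(X_0,X_1)=N_1$ and $a(1)=\|\zeta\|_r^2/(2M)$. Also $a(t)/t\to0$. Telescoping over $\mathcal T=\{1,2,4,\dots\}$ gives

$$\|\zeta\|_r^2=M\sum_{t\in\mathcal T}\frac{\mathbb E\langle v_t,\zeta\rangle_r^2}{t}.$$

These circulations thus define an $r$-frame, and

$$\Gamma(W,r,m)\le M\sum_{t\in\mathcal T}\frac{\mathbb E\|v_t\|_1^2}{t}. \tag{14}$$

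*Step 3: the heat kernel away from its starting point.* The final bound must not depend on the lengths of the cables, so we will discard a neighborhood of each endpoint of a bridge.

Let $D_x$ be the distance from $x$ to the nearest original vertex, and put $\varrho_x=\lfloor D_x/12\rfloor$. Let $B_x$ consist of the $4\varrho_x$ segments of the subpath of radius $2\varrho_x$ around $x$. It contains at most one sixth of any cable. We claim that, for an absolute constant $K_0\ge1$,

$$p_\tau(x,u)\le\lambda_x:=\frac{K_0}{\pi_x(1+\varrho_x)} \tag{15}$$

for every $\tau$ and every $u$ at distance at least $2\varrho_x$ from $x$.

For $\varrho_x=0$, this follows from symmetry. Otherwise, write $\varrho=\varrho_x$ and take $\varrho<k\le2\varrho$. To reach $u$, the walk must first reach one of the vertices $x\pm k$ of the cable. Until then it is a lazy simple walk on $\mathbb Z$.

By the hitting time theorem [25], the probability that such a walk first hits $k$ at time $\sigma$ is $k/\sigma$ times the probability that it is at $k$ at that time. It therefore equals

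$$\frac k\sigma\binom{2\sigma}{\sigma+k}4^{-\sigma}\le\theta_\sigma:=2\varrho\,\sigma^{-3/2}e^{-\varrho^2/(2\sigma)}.$$

Comparison with an integral gives $\sum_{\sigma\ge1}\theta_\sigma\le K$. By the strong Markov property,

$$p_\tau(x,u)\le\sum_{\sigma=1}^\tau\theta_\sigma\big[p_{\tau-\sigma}(x+k,u)+p_{\tau-\sigma}(x-k,u)\big].$$

Sum over the $\varrho$ values of $k$. Since $\pi_{x\pm k}=\pi_x$ and $\sum_w\pi_wp_{\tau-\sigma}(w,u)=1$, we get $\varrho\,p_\tau(x,u)\le K/\pi_x$. This proves (15).

Note that $\lambda_x\ge1$. Moreover,

$$\sum_x\pi_x(1+\log\lambda_x)\le K\mathcal H(m)/M. \tag{16}$$

Indeed, $1+\varrho_x\ge D_x/12$, so the average of $\log\big(s_e/(1+\varrho_x)\big)$ over the interior of cable $e$ is bounded by an absolute constant. That interior thus contributes at most $(m_e/M)(K+\log(M/m_e))$. The original vertices together contribute at most

$$\sum_e\frac{m_e}{s_eM}\Big(1+\log\frac{2K_0s_eM}{m_e}\Big)\le K\mathcal H(m)/M.$$

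*Step 4: entropy dissipation.* For $F=p_\tau(x,\cdot)$, define

$$I_x(\tau)=\sum_{uw\notin B_x}q_{uw}\big(\sqrt{F_u}-\sqrt{F_w}\big)^2,\qquad I(\tau)=\sum_x\pi_xI_x(\tau),$$

where each segment is taken in both directions.

Fix $x$ and write $\lambda=\lambda_x$. Let $\psi(a)=a\log a$ on $[0,\lambda]$, extended by its tangent line beyond $\lambda$. Put $\phi(a)=\sqrt{\min(a,\lambda)}$. For $a\ge0$ and $b>0$,

$$\psi(a)-\psi(b)-\psi'(b)(a-b)\ge(\phi(a)-\phi(b))^2.$$

On $[0,\lambda]$, this is the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Beyond $\lambda$, truncating $a$ and $b$ can only decrease the left side, since $\psi''=0$ there.

Apply this inequality with $a=F_w$ and $b=(PF)_u$, and average with weights $\pi_uP(u,w)$. Terms with $b=0$ vanish. We obtain

$$\sum_u\pi_u\big[\psi(F_u)-\psi((PF)_u)\big]\ge\sum_{u,w}\pi_uP(u,w)\big(\phi(F_w)-\phi((PF)_u)\big)^2.$$

Because $P(u,u)=\sum_{w\ne u}P(u,w)$, the right side equals

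$$\sum_{u\ne w}q_{uw}\Big[\big(\phi(F_w)-\phi((PF)_u)\big)^2+\big(\phi(F_u)-\phi((PF)_u)\big)^2\Big].$$

This is at least $\frac12\sum_{u\ne w}q_{uw}(\phi(F_u)-\phi(F_w))^2$, and hence at least $I_x(\tau)/2$ by (15).

Now $PF=p_{\tau+1}(x,\cdot)$, so the left sides telescope in $\tau$. The quantity $\sum_u\pi_u\psi(F_u)$ is initially at most $1+\log\lambda$, and it is always at least $\psi(1)=0$. Together with (16), this gives

$$\sum_{\tau\ge0}I(\tau)\le K\mathcal H(m)/M. \tag{17}$$

*Step 5: summing the scales.* Let $\ell_t(x,z)$ be the $\ell_1$ norm of $J_t(x,z)$ outside $B_x\cup B_z$.

In (13), the numbers $q_{uw}F_uG_w/p_t(x,z)$ sum to at most one over directed segments. By Cauchy–Schwarz, the $\tau$-th term of (13) has squared $\ell_1$ norm outside $B_x\cup B_z$ at most

$$\frac1{p_t(x,z)}\sum_{uw\notin B_x\cup B_z}q_{uw}\big(\sqrt{F_uG_w}-\sqrt{F_wG_u}\big)^2.$$

Average this with the law $\pi_x\pi_zp_t(x,z)$ of the endpoints, and write

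$$\sqrt{F_uG_w}-\sqrt{F_wG_u}=\big(\sqrt{F_u}-\sqrt{F_w}\big)\sqrt{G_w}+\sqrt{F_w}\big(\sqrt{G_w}-\sqrt{G_u}\big).$$

Since $\sum_z\pi_zG_w=\sum_x\pi_xF_w=1$, Minkowski's inequality bounds the square root of the average by $\sqrt{I(\tau)}+\sqrt{I(t-1-\tau)}$. Summing over $\tau$ gives

$$\big(\mathbb E\,\ell_t(X_0,X_t)^2\big)^{1/2}\le2\Theta(t),\qquad\Theta(t):=\sum_{\tau<t}\sqrt{I(\tau)}.$$

The circulation $v_t$ is constant along each cable, and $B_{X_0}\cup B_{X_t}\cup B_{X_{2t}}$ covers at most half of any cable. Consequently,

$$\|v_t\|_1\le2\big[\ell_t(X_0,X_t)+\ell_t(X_t,X_{2t})+\ell_{2t}(X_0,X_{2t})\big],$$

and $\mathbb E\|v_t\|_1^2\le144\,\Theta(2t)^2$. Finally, monotonicity of $\Theta$ and Hardy's inequality yield

$$\sum_{t\in\mathcal T}\frac{\Theta(t)^2}{t}\le2\sum_{t\ge1}\frac{\Theta(t)^2}{t^2}\le8\sum_{\tau\ge0}I(\tau).$$

Substitution in (14), together with (17), completes the proof. ∎

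### B. Proof of Proposition 2

We use the following standard facts [22].

- Regular spaces are closed under orthogonal complements, under restriction to the vectors vanishing on a coordinate, and under dropping a coordinate. The last two operations also preserve basic spaces.
- Reduction modulo $2$ maps the integer vectors of a regular space onto the binary cycle space of its matroid. Every binary cycle is the support of a $\{0,\pm1\}$-vector of the space.
- Two regular spaces with the same circuits differ only by signs of coordinates. Such signs do not affect $\Gamma$.

**a) Decomposition.** We use Seymour's theorem [16] in the form proved in [17] and stated in [18, Thm. 2]. Every regular matroid is obtained from a tree of regular matroids, each graphic, cographic or of rank at most $5$, by summing adjacent matroids in any order. Only adjacent matroids share elements. The shared set $T$ has $0$, $1$ or $3$ elements, and in the last case it is a circuit of both summands. The binary cycles of a sum are the symmetric differences of cycles of the summands that agree on $T$.

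These sums can be performed over the reals. Represent the two summands by regular spaces. If $|T|=3$, choose signs so that both contain $\mathbf 1_T$. Let $\widehat W$ consist of the vectors on the union of the ground sets whose restrictions belong to the two spaces, and define $\widehat Z$ in the same way over the binary field.

The support of any nonzero vector of $\widehat W$ contains a nonempty element of $\widehat Z$: take a primitive integer vector of $\widehat W$ within that support and reduce it modulo $2$. Conversely, every element of $\widehat Z$ is the support of a $\{0,\pm1\}$-vector of $\widehat W$. If it meets $T$ in at most one element, lift its two restrictions and match their signs. Otherwise, lift its symmetric difference with $T$ and add $\pm\mathbf 1_T$. Thus $\widehat W$ is regular and has the same circuits as $\widehat Z$. Dropping the coordinates in $T$ gives a regular space that represents the sum.

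Now let $W\subset\mathbb R^E$ be regular, with $|E|\ge2$. Choose a node of the tree such that each branch contains at most half of $E$, and perform the sums inside each branch. Up to signs, we obtain:

- a partition $E=E_0\cup E_1\cup\dots\cup E_p$ with $|E_i|\le|E|/2$ for $i\ge1$, and disjoint auxiliary sets $T_i$ of size $0$, $1$ or $3$;
- a basic space $W_0$ on $E_0\cup\bigcup_iT_i$, and regular spaces $W_i$ on $E_i\cup T_i$.

The space $W$ consists of the vectors $(v_0|_{E_0},\dots,v_p|_{E_p})$ with $v_i\in W_i$ and $v_i|_{T_i}=v_0|_{T_i}$. If $|T_i|=3$, then $\mathbf 1_{T_i}$ spans the vectors supported on $T_i$, both in $W_0$ and in $W_i$.

**b) Replacing a branch by resistances.** For $z\in\mathbb R^{T_i}$, define

$$\mathcal Q_i(z)=\min\big\{\|v|_{E_i}\|^2:\ v\in W_i,\ v|_{T_i}=z\big\},$$

with value $+\infty$ if there is no such $v$. Where $\mathcal Q_i$ is finite, let $\Phi_iz$ be the minimizing restriction to $E_i$. It is linear in $z$.

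If $|T_i|=1$, then $\mathcal Q_i(z)=rz^2$ for some $r\in[0,\infty]$, with the convention $\infty\cdot0=0$. If $|T_i|=3$, we claim that there are $r_1,r_2,r_3\in(0,\infty]$ such that

$$\mathcal Q_i(z)=\min_{\tau\in\mathbb R}\sum_{k=1}^3r_k(z_k+\tau)^2. \tag{18}$$

By Lagrange duality, the conjugate of $\mathcal Q_i$ is

$$\mathcal Q_i^*(\varphi):=\sup_z\big(2\varphi^\top z-\mathcal Q_i(z)\big)=\min\big\{\|u|_{E_i}\|^2:\ u\in W_i^\perp,\ u|_{T_i}=\varphi\big\}.$$

It is finite exactly on the plane $\varphi_1+\varphi_2+\varphi_3=0$. Every quadratic form on this plane can be written as $\sum_ka_k\varphi_k^2$ with real $a_k$.

Suppose that $a_3<0$. For small $\delta>0$, we then have

$$\mathcal Q_i^*(1,\delta,-1-\delta)<\mathcal Q_i^*(1,0,-1).$$

Decompose a minimizer $u$ for the left side conformally in the regular space $W_i^\perp$. Each circuit vector restricts on $T_i$ to $0$, $(1,0,-1)$ or $(0,1,-1)$. Keeping only the terms of the second type gives a vector $u'$ with $|u'|\le|u|$ and $u'|_{T_i}=(1,0,-1)$. This contradicts the strict inequality.

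By symmetry, all $a_k$ are nonnegative. Conjugating again gives (18) with $r_k=1/a_k$.

**c) Induction.** We prove by induction on $|E|$ that

$$\Gamma(W,\mathbf 1,m)\le7K_1\big[M\log_2|E|+\mathcal H(m)\big]. \tag{19}$$

The case $|E|=1$ is immediate. Otherwise, use the decomposition above. For $i\ge1$, the space

$$Z_i=\{v|_{E_i}:\ v\in W_i,\ v|_{T_i}=0\}$$

is regular and is contained in $W$. These spaces are mutually orthogonal. Let $U$ be the orthogonal complement of their sum in $W$.

Give $E_0$ unit resistances, and give the $T_i$ the resistances found in b). Form a basic space $W_0'$ from $W_0$ by requiring the coordinates of infinite resistance to vanish, and dropping these coordinates and those of zero resistance. Define

$$\Phi v=\big(v|_{E_0},\Phi_1(v|_{T_1}),\dots,\Phi_p(v|_{T_p})\big).$$

This is well defined on $W_0'$, since zero resistance occurs only when $|T_i|=1$ and $\Phi_i=0$.

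Minimality makes $\Phi_iz$ orthogonal to $Z_i$, so $\Phi$ maps into $U$. Moreover,

$$\|\Phi v\|^2=\|v|_{E_0}\|^2+\sum_i\mathcal Q_i(v|_{T_i})\le\|v\|_r^2.$$

Every $u\in U$ has a preimage for which equality holds. To find it, take a vector $v_0\in W_0$ representing $u$, and add the multiples of $\mathbf 1_{T_i}$ that attain the minima in (18). Hence the adjoint of $\Phi$ is an isometry, and $\Phi$ sends $r$-frames of $W_0'$ to frames of $U$.

Put $M_i=\sum_{e\in E_i}m_e$. Keep the original masses on $E_0$, and give mass $M_i$ to each remaining coordinate of $T_i$. If $E_i$ is empty, no such coordinate remains. Cauchy–Schwarz gives

$$\sum_{e\in E_i}\sqrt{m_e}\,|(\Phi_iz)_e|\le\sqrt{M_i\mathcal Q_i(z)}\le\sum_k\sqrt{M_ir_k}\,|z_k|,$$

where the last sum is over the remaining coordinates. Thus $\Phi$ does not increase the cost.

Let $\bar m$ list the masses $m_e$ for $e\in E_0$, followed by $M_1,\dots,M_p$. The masses on $W_0'$ consist of at most three copies of each entry of $\bar m$. By Lemma 1, the space $U$ has a frame of cost at most

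$$3(1+\log3)K_1\mathcal H(\bar m)\le7K_1\mathcal H(\bar m).$$

Add to it the frames of the $Z_i$ supplied by the induction hypothesis. Their total cost is at most

$$7K_1\sum_{i\ge1}\Big[M_i\log_2|E|+\sum_{e\in E_i}m_e\log\frac{M_i}{m_e}\Big],$$

because $\log_2|E_i|+1\le\log_2|E|$. The chain rule

$$\mathcal H(\bar m)+\sum_{i\ge1}\sum_{e\in E_i}m_e\log\frac{M_i}{m_e}=\mathcal H(m)$$

now proves (19). Since $\mathcal H(m)\le M(1+\log n)$ when $|E|=n$, Proposition 2 follows. ∎
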